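# Limits of Causal Estimation and Inference in Nonlinear Mendelian Randomization with a Rounded Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

Control function methods are attractive in nonlinear Mendelian randomization (MR) because they can be far more precise than two-stage prediction. We determine how much of this advantage survives when the confounding function is unknown and the exposure is recorded on a grid of width $\Delta$.

For polynomial causal functions, a normal first stage and mean-independent outcome errors, we find the minimax error of each coefficient, up to constants that are uniform in the sample size $n$, the instrument strength $b\le1$ and $\Delta\le1$. Without rounding, the error is of order $\min\{1,1/(\sqrt n\,b)\}$. On any fixed grid, the error for the coefficient of degree $k$ is of order $\min\{1,1/(\sqrt n\,b^k)\}$, the rate of two-stage prediction. When the confounding function is only continuous, $nb^2\to\infty$ and $nb^{2k}$ is bounded, consistency has a sharp threshold at $\Delta=b\sqrt{8\log(nb^2)}$.

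We also prove an exact result for tests of no causal effect that are valid under arbitrary confounding. Suppose that, within each outcome group, the genetic score raises every exposure quantile, at a rate too small to cover one grid unit over the range of the score. Then the recorded exposure does not raise the greatest attainable power, at any sample size.

## 1 Introduction

MR uses genetic variants as instrumental variables (IVs). These variants usually explain little of the variance of the exposure, so the regression of the outcome on the IV reveals little about the shape of a causal function. The control function method obtains more information by adjusting for the first-stage residual [1, 2].

Wang, Huang and Jia [3] developed this approach for nonlinear MR. Their Theorem 5 states that it is more efficient than two-stage prediction when the confounding is linear in the residual. Their test detected many effects in UK Biobank that linear MR missed. They suggested estimating the confounding function from the data, and left non-continuous exposures for future work. We ask whether the advantage can survive both extensions. The question arises in their own application, which includes sleep duration and coffee consumption.

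Two lines of earlier research are relevant. For exactly observed exposures, Han [4] studied penalized control function estimators with weak IVs, and Han, Lane and Sokullu [5] obtained minimax rates for nonparametric IV regression with weak IVs. For coarsened exposures, existing results concern bias and sensitivity analysis for a scalar effect [6, 7], or partial identification [8]. The doubly-ranked method [9] has been supported by simulations with coarsened exposures.

The closest idea is that of Chesher [10]. His identification bounds for a discrete regressor require the IV to shift its distribution past a whole support point. To our knowledge, none of these studies gives the smallest attainable error, or the greatest attainable power, in terms of both grid width and IV strength.

We address estimation first. In a normal polynomial model, we prove matching lower and upper bounds for every integer order of smoothness of the confounding function. We then turn to testing. Under a condition on the exposure quantiles, we construct a model with no causal effect that reproduces exactly the law of the recorded exposure given the score and the outcome. Proofs are in the Supplementary Note.

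## 2 Methods

### 2.1 Model setting

Let $Z$ be the IV and $S=\beta Z$ the genetic score. The exposure is
$$X=S+V,\qquad V\text{ independent of }Z,$$
where $V$ is the residual called $\delta_1$ in [3]. Covariates are omitted. We observe $n$ independent copies of $(Z,[X],Y)$, where
$$[x]=\Delta\lfloor x/\Delta\rfloor .$$
The outcome depends on the unrounded exposure through the causal function $f$, and on $V$ through an unknown confounding function $h$.

A record $(S,[X])$ places $V$ in an interval of length $\Delta$. Two individuals can have the same interval only if their scores differ by a multiple of $\Delta$. With a weak IV, pairs that differ by a nonzero multiple are rare or absent. This is the source of our lower bounds.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\phi_b$ for the $N(0,b^2)$ density. The Hermite polynomials are $H_0=1$, $H_1(x)=x$, $H_2(x)=x^2-1$, and so on.

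### 2.2 Estimation

Fix integers $K\ge1$ and $q\ge0$, and a constant $L>0$. For $0<b\le1$, let $\mathcal P(b)$ contain all models
$$Y=f(X)+h(V)+e,\qquad f=\sum_{k=1}^K\theta_kH_k,$$
that satisfy the following assumptions.

1. $Z$ and $V$ are independent standard normal variables, $\beta\in[b,2b]$, and $|\theta_k|\le L$.
2. $h\in C^q(\mathbb R)$, and $|h^{(i)}(v)|\le L(1+|v|)^K$ for $0\le i\le q$.
3. $E(e\mid Z,V)=0$ and $E(e^2\mid Z,V)\le L^2(1+|S|+|V|)^{2K}$.

The parameters $\beta$, $\theta$ and $h$, and the law of $e$, are unknown. Define the minimax error
$$\mathcal R_k=\inf_{\hat\theta_k}\ \sup_{\mathcal P(b)}\{E(\hat\theta_k-\theta_k)^2\}^{1/2}.$$
Put $r=\Delta/b$ and
$$\tau^2=b(b+\Delta)\exp(-r^2/8).$$
The benefit of a smooth $h$ is described by
$$B=\Delta^qr^{-2q-2},\qquad \lambda=\log\Big(3+\frac1{n\tau^2B^2}\Big),\qquad D=\Delta^q\min\Big(1,\frac{\lambda}{r^2}\Big)^{q+1}.$$

**Theorem 1.** For all $n\ge2$, $b,\Delta\in(0,1]$ and $1\le k\le K$,
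$$\mathcal R_k\asymp\min\left\{1,\ \frac1{\sqrt n\,b^k},\ \frac1{\sqrt n\,\tau},\ \frac1{\sqrt n\,b}+D\right\}.\tag{1}$$
The implied constants depend only on $K$, $q$ and $L$.

**Remark 1.** The second term is the rate of two-stage prediction, since $E\{H_k(X)\mid Z\}=\beta^kZ^k$. This decay is classical; see Example 5.3 of [5]. The third term comes from comparing individuals whose scores differ by a multiple of $\Delta$. The fourth comes from using the regularity of $h$. Theorem 1 shows that no estimator improves on the best of these by more than a constant factor.

**Remark 2.** The quantity $\tau^2$ is the IV strength left for a control function analysis that removes $h$ exactly. For $b=0.1$ and $\Delta=1$, rounding reduces this strength from $b^2=10^{-2}$ to $\tau^2\approx4\times10^{-7}$.

**Theorem 2.** In the model $\mathcal P(b)$, the following statements hold.

(i) If $X$ is observed without rounding, the minimax error is of order $\min\{1,1/(\sqrt n\,b)\}$ for every $k$.

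(ii) If $\Delta\in[\Delta_0,1]$ for a fixed $\Delta_0>0$, then for every $q$,
$$\mathcal R_k\asymp\min\{1,1/(\sqrt n\,b^k)\}.$$
Here the constants also depend on $\Delta_0$.

(iii) If $b=n^{-\zeta}$ and $\Delta=b\sqrt{8\gamma\log n}$, with $0<\zeta<1/2$ and $\gamma>0$, then $\mathcal R_k^2=n^{-\rho+o(1)}$, where
$$\rho=\max\{1-2k\zeta,\ \ 1-2\zeta-\gamma,\ \ \min(1-2\zeta,\,2q\zeta)\}.$$

(iv) Suppose $q=0$, $\Delta\le1$, $nb^2\to\infty$ and $nb^{2k}=O(1)$. Then $\mathcal R_k\to0$ if and only if
$$\limsup_{n\to\infty}\frac{\Delta^2}{8b^2\log(nb^2)}\le1.$$

### 2.3 Causal inference

We now drop normality and the polynomial form of $f$. The outcome may be discrete or continuous. The score $S$ and its distribution are treated as known, which can only help a test.

The null hypothesis $\mathcal H_0$ of no causal effect contains all models in which $(V,Y)$ is independent of $S$ and $V$ has a positive continuous density given $Y$. A test is *valid* if it has level $\alpha$ over $\mathcal H_0$. Tests may be randomized.

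An alternative $P$ specifies the law $P_s$ of $(V,Y)$ at each score $s\in\mathbb R$. Write
$$F_y(x\mid s)=P_s(s+V\le x\mid Y=y).$$

**Condition Q.** For every $y$, the function $F_y$ is continuously differentiable in $(x,s)$, and there is a constant $u\ge1$, independent of $y$, such that
$$0<-\partial_sF_y(x\mid s)\le u\,\partial_xF_y(x\mid s).$$

Thus, within an outcome group, each exposure quantile increases with the score at a rate of at most $u$. Without a causal effect this rate equals one.

Let $\mathrm{KL}$ denote Kullback–Leibler divergence, $\mathrm{kl}$ its Bernoulli version, and $I(S;Y)$ the mutual information under $P$.

**Theorem 3.** Suppose $P$ satisfies Condition Q, and let $0<R<\Delta/u$.

(i) Assume $|S|\le R/2$ almost surely. For every $n$ and every valid test based on $(S_i,[X_i],Y_i)_{i\le n}$, there is a valid test based only on $(S_i,Y_i)_{i\le n}$ with the same power at $P$.

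(ii) For any score distribution, a valid test with power $\Pi\ge\alpha$ at $P$ satisfies
$$\mathrm{kl}(\Pi,\alpha)\le nI(S;Y)+n\int_{|s|>R/2}\ \sup_{|s'|\le|s|}\mathrm{KL}(P_s\|P_{s'})\ P(S\in ds).\tag{2}$$

**Remark 3.** The second test in (i) may depend on $P$. The conclusion is that the greatest attainable power at $P$ is unchanged when the exposure is deleted from the data. It covers every valid procedure, including those based on splines or stratification.

### 2.4 Binary outcome

Consider the binary outcome model of [3], with the intercept absorbed into $h$:
$$\operatorname{logit}P(Y=1\mid S,V)=f(X)+h(V).\tag{3}$$
For a nonconstant binary outcome, $\mathcal H_0$ is exactly model (3) with $f=0$, an arbitrary continuous $h$, and an arbitrary positive continuous density for $V$.

For $f,h\in C^2(\mathbb R)$, define
$$\kappa_1=\|h''\|_\infty+\tfrac14\sup_{x,v}|h'(v)\{f'(x)+h'(v)\}|,\qquad \kappa_2=\|f''\|_\infty+\|h''\|_\infty.$$
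Put $p(s)=P_s(Y=1)$ and $p_0=p(0)$.

**Theorem 4.** Suppose (3) holds with $V\sim N(0,1)$ and $\kappa_1,\kappa_2<1$. Then Condition Q holds with $u=(1+\kappa_1)/(1-\kappa_2)$.

Suppose further that $\Delta$ is fixed and $S=b_nZ$, where $b_n\to0$ and $Z$ is bounded with mean zero and variance one.

(i) If $\sqrt n\,b_n\to b_*<\infty$, the upper limit of the power of any sequence of valid tests is at most
$$\Phi\left(\frac{b_*|p'(0)|}{\sqrt{p_0(1-p_0)}}-\Phi^{-1}(1-\alpha)\right).$$
The one-sided test of linear association between $Y$ and $Z$, which is the linear MR test, has this limiting power.

(ii) Let $f(x)=\theta x^2$ with $0<\theta<1/2$, and let $h$ be constant.

- With unrounded exposure, valid tests can have power tending to one whenever $nb_n^2\to\infty$.
- With rounded exposure, valid tests have limiting power at most $\alpha$ whenever $nb_n^4\to0$.
- With rounded exposure, they can have power tending to one if $nb_n^4\to\infty$ and $Z^2$ is not constant.

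## 3 Numerical Example

Inequality (2) gives useful bounds at biobank sample sizes. Let
$$V\sim N(0,1),\qquad S\sim N(0,0.1^2),\qquad \Delta=1,\qquad n=400{,}000,$$
$$\operatorname{logit}P(Y=1\mid S,V)=-3+0.1X^2.$$
The score explains about 1% of the exposure variance, so the first stage is very strong by conventional standards ($n\operatorname{Var}S=4000$). The prevalence is about 5%. The causal odds ratio for $X=\pm3$ against $X=0$ is about 2.5.

Section S7 shows that (2) yields $\mathrm{kl}(\Pi,\alpha)\le0.224$. This gives the following bounds.

| Level | Power of every valid test |
|---|---|
| $0.05$ | below 26% |
| $0.05/99$, as used in [3] | below 7% |

## 4 Implications for Real Data Applications

The UK Biobank baseline questionnaire records sleep in whole hours and coffee in cups per day. For these two exposures, Table 1 of [3] reports 17 significant results among 18 semiparametric tests, and none among the 18 linear MR tests.

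The semiparametric tests there adjust linearly for the residual, so they are not designed to be valid over $\mathcal H_0$. Our results therefore do not show that the findings are false. They show what a more flexible reanalysis could achieve. Where Theorem 3(i) applies, power beyond that available from the score–outcome association requires a further restriction on the confounding. We have not reanalyzed these data or checked the conditions for the scores used in [3].

## 5 Discussion

An unknown confounding function does not by itself remove the advantage of the control function method. By Theorem 2(i), every coefficient can still be estimated at the linear IV rate. The loss appears when the exposure is also rounded. In the model of Section 2.2, two-stage prediction is then rate-optimal on any fixed grid.

The least favorable confounding oscillates on the scale of the grid. An investigator may wish to exclude such behavior, especially on a fine grid. The term $D$ in (1) measures the benefit of doing so through $q$ derivative bounds. When the grid width is comparable to the standard deviation of the exposure, no fixed $q$ improves the rate.

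Our results have several restrictions. The estimators in Theorem 1 use the normal first stage and the values of $b$ and $q$. They establish sharpness and are not tuned for practice. The lower bound in that theorem allows mean-independent errors, as in [1], and we do not claim it under the stronger independence assumption on $e$ made in [3]. In contrast, Theorems 3 and 4 use null models with a fully independent IV. Finally, a covariate that is independent of $V$ and shifts the exposure strongly could provide information that our model omits.

## 6 Conclusion

When confounding is unspecified, the information in a nonlinear MR study depends on the spread of the genetic score relative to the recording unit of the exposure. In the models studied here, a score that is narrow on this scale reduces estimation and testing to what the score–outcome relationship provides, apart from the quantified benefit of smoothness assumptions.

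## Supplementary Note

In Sections S2–S4, $c$ and $C$ are positive constants that depend only on $K,q,L$ and may change between lines.

### S1 A periodic copy of the score

**Lemma 1.** Let $0<R<\Delta$, $w=(\Delta-R)/2$ and $0<\epsilon\le w/2$. There is a smooth $\Delta$-periodic function $\omega$ such that
$$\omega(s)=s\ \ (|s|\le R/2),\qquad |\omega(s)|\le\min(|s|,\Delta/2),\qquad -J\le\omega'\le1,$$
where $J=(R+2\epsilon)/(\Delta-R-2\epsilon)$. If $\epsilon=w/2$, then also $|\omega^{(i)}|\le C_i\Delta w^{-i}$ for $i\ge1$.

*Proof.* Let $\omega_0$ be the continuous periodic function that equals $s$ for $|s|\le R/2+\epsilon$ and has slope $-J$ on the rest of the period. Convolve it with a fixed smooth even probability density, rescaled to have support $[-\epsilon,\epsilon]$.

The result $\omega$ is odd, equals $s$ for $|s|\le R/2$, and satisfies the slope bounds. Since $\omega_0$ is concave on $[-\epsilon,\Delta/2+\epsilon]$, the function $\omega$ is concave on $[0,\Delta/2]$. It vanishes at both endpoints, so $0\le\omega(s)\le s$ there. Oddness and periodicity give the bound on $|\omega|$.

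For $\epsilon=w/2$ we have $|\omega_0'|\le\Delta/w$. Placing the other $i-1$ derivatives on the mollifier gives the last claim. ∎

We will use the identity
$$\omega(-v)=\omega(s)\quad\text{at every cell boundary }v=j\Delta-s,\ j\in\mathbb Z.\tag{4}$$

### S2 Lower bound in Theorem 1

We use Le Cam's two-point method [11, Chapter 2]. If two models have values of $\theta_k$ that differ by $a$, and their single-observation laws have divergence at most $1/(2n)$, then $\mathcal R_k\ge ca$.

Take $\beta=b$, and let $\xi\sim N(0,L^2/2)$ be independent of all other variables. Recall that
$$H_k(v+s)=\sum_{j=0}^k\binom kjs^{k-j}H_j(v),\qquad(\phi H_{j-1})'=-\phi H_j,$$
and that $E\{H_j(V)H_l(V)\}=j!\,\mathbf 1\{j=l\}$. Consequently,
$$E\{H_k(V+s)-H_k(V+s')\}^2\le C(s^2+s^{2k})\qquad(|s'|\le|s|).\tag{5}$$

**Step 1: the bound without rounding.** Compare $Y=\xi$ with $Y=aH_k(X)-aH_k(V)+\xi$. Both models belong to $\mathcal P(b)$ for $a\le c$. By (5), their divergence is at most $Ca^2b^2$, even if $X$ is observed. Hence
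$$\mathcal R_k\ge c\min\{1,1/(\sqrt n\,b)\}.\tag{6}$$

**Step 2: a confounding function that hides $H_k$.** Put
$$t=\min(\lambda,r^2/4),\qquad w=t\Delta/r^2,\qquad R=\Delta-2w.$$
Then $w\le\Delta/4$ and $w^{q+1}/\Delta=Bt^{q+1}\asymp D$. Take $\omega$ from Lemma 1 with $\epsilon=w/2$, and define
$$\Gamma(v,s)=\sum_{j=1}^k\binom kjs^{k-j}H_{j-1}(v),\qquad g(v)=\Gamma(v,\omega(-v)),\qquad h=a\frac{(\phi g)'}{\phi}.$$

Lemma 1, the product rule and $w\le\Delta\le1$ give
$$|g^{(i)}(v)|\le C\Delta w^{-q-1}(1+|v|)^{k-1}\qquad(0\le i\le q+1).$$
Since $h(v)=a\{g'(v)-vg(v)\}$, Assumption 2 holds whenever $a\le cD$. As $D\le1$, we may also assume $a\le L$.

The Hermite identities give
$$\partial_v\{\phi(v)\Gamma(v,s)\}=-\phi(v)\{H_k(v+s)-s^k\}.$$
Fix $s$, write $s^*=\omega(s)$, and let $\mathcal I=[j\Delta-s,(j+1)\Delta-s)$. By (4), $g$ agrees with $\Gamma(\cdot,s^*)$ at both ends of $\mathcal I$. Therefore
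$$\int_{\mathcal I}h\phi=-a\int_{\mathcal I}\{H_k(v+s^*)-(s^*)^k\}\phi(v)\,dv.$$

Let $\mu(s,v)=aH_k(s+v)+h(v)$, $\bar\mu=E\{\mu(S,V)\mid S,[X]\}$ and $S^*=\omega(S)$. We obtain
$$\bar\mu=a(S^*)^k+aE\{H_k(V+S)-H_k(V+S^*)\mid S,[X]\}.$$
The second term vanishes when $|S|\le R/2$. Jensen's inequality, $|S^*|\le|S|$ and (5) yield
$$E\bar\mu^2\le Ca^2\{b^{2k}+E(S^2;\,|S|>R/2)\}.$$
For $z\ge0$ we have $E(Z^2;|Z|>z)\le C(1+z)\exp(-z^2/2)$. Here $z=R/(2b)=r/2-t/r$, so $z^2/2\ge r^2/8-t/2$. Since $t\le\lambda$,
$$E\bar\mu^2\le Ca^2\{b^{2k}+\tau^2\exp(\lambda/2)\}.\tag{7}$$

**Step 3: comparing the full distributions.** Given $(S,[X])$, draw an independent copy $V'$ of $V$. Compare
$$Y^{(1)}=\mu(S,V)+\xi,\qquad Y^{(0)}=\mu(S,V')-\bar\mu+\xi.$$
The first model has $\theta_k=a$. The second has $f=h=0$, because $E(Y^{(0)}\mid Z,V)=0$. Its error satisfies Assumption 3 for $a\le cD$, because $|V'-V|\le1$ and
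$$|\mu(s,v)|\le C(a/D)(1+|s|+|v|)^K.$$

The law of $(Z,[X])$ is the same in both models. Given these variables, the outcomes are normal mixtures with the same weights, and their component means differ by $\bar\mu$. By convexity, the divergence is at most $E\bar\mu^2/L^2$. Thus (7) gives
$$\mathcal R_k\ge c\min\left\{D,\ \frac1{\sqrt n\,b^k},\ \frac{\exp(-\lambda/4)}{\sqrt n\,\tau}\right\}.$$

Put $x=1/(\sqrt n\,\tau B)$, so that $\lambda=\log(3+x^2)$. Considering $x\le1$ and $x>1$ separately,
$$\frac{\exp(-\lambda/4)}{\sqrt n\,\tau}=\frac{Bx}{(3+x^2)^{1/4}}\ge cB\min(x,\lambda^{q+1})\ge c\min\Big(\frac1{\sqrt n\,\tau},D\Big).$$
Hence $\mathcal R_k\ge c\min\{D,1/(\sqrt n\,b^k),1/(\sqrt n\,\tau)\}$. Adding this inequality to (6) proves the lower bound. ∎

### S3 Upper bound in Theorem 1

Let $\psi$ be one of the polynomials $\psi_k=H_{k-1}/k!$, $1\le k\le K$. Define
$$T_g(s)=E\{g(V)\psi([V+s]-s)\},$$
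$$m_\psi(s)=E\big(\{f(V+s)+h(V)\}\psi([V+s]-s)\big).$$
Taylor's formula for polynomials gives
$$m_\psi(s)=T_h(s)+\sum_{l=1}^K\theta_l\sum_{i=0}^l\frac{s^i}{i!}T_{H_l^{(i)}}(s).\tag{8}$$

**Lemma 2.** If $g$ satisfies Assumption 2, then $T_g$ is $\Delta$-periodic and belongs to $C^{q+1}$. Moreover,
$$|T_g-E\{g(V)\psi(V)\}|\le C\Delta,\qquad |T_g^{(i)}|\le C\Delta^{q+1-i}\quad(1\le i\le q+1).$$

*Proof.* The quantity $[v+s]-s$ is periodic in $s$ and lies within $\Delta$ of $v$. This proves periodicity and the first bound.

Put $\tilde g=g\phi$ and $v_j=j\Delta-s$. Then $T_g(s)=\sum_j\psi(v_j)\int_{v_j}^{v_j+\Delta}\tilde g$. Differentiation and summation by parts give
$$T_g'(s)=\sum_j\int_0^\Delta\{\psi'(v_j-y)\tilde g(v_j)-\psi'(v_j)\tilde g(v_j+y)\}\,dy.$$
The integrand and its first $q$ derivatives in $s$ are continuous and bounded by $C\exp(-v_j^2/4)$. Also, $\Delta\sum_j\exp(-v_j^2/4)\le C$. Termwise differentiation is therefore justified, and $|T_g^{(q+1)}|\le C$.

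Each derivative of a periodic function vanishes somewhere in every period. Thus $\|T_g^{(i)}\|_\infty\le\Delta\|T_g^{(i+1)}\|_\infty$ for $1\le i\le q$. ∎

For the polynomials $g=H_l^{(i)}$, the lemma applies with $q=1$ and gives $|T_g'|\le C\Delta$. By (8), $m_\psi$ is $C$-Lipschitz on $[-2,2]$.

**Lemma 3.** Let $\nu$ be a bounded function supported in $[-1,1]$, and put $W(\nu)=\int\nu^2/\phi_b$. Then $\int\nu m_\psi$ can be estimated with mean squared error at most $CW(\nu)/n$, uniformly over $\mathcal P(b)$.

*Proof.* We have
$$E(Z\,\mathbf 1\{[X]\ge0\})=\frac{\beta}{\sqrt{2\pi(1+\beta^2)}}.$$
The derivative of the right side is bounded away from zero on $[0,2]$. Estimate the left side from half of the sample, project onto the image of $[b,2b]$, and invert. This gives $\hat\beta\in[b,2b]$ with $E(\hat\beta-\beta)^2\le C/n$.

On the other half, put $\hat S=\hat\beta Z$ and $A=\nu(\hat S)/\phi_{\hat\beta}(\hat S)$, and average $AY\psi([X]-\hat S)$.

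Condition on $\hat\beta$. Since $\phi_{\hat\beta}\ge\phi_b/2$, we have $EA^2\le2W(\nu)$. When $A\ne0$, we have $|\hat S|\le1$ and $|S|\le2$. Assumptions 1–3 then bound the variance of the average by $CW(\nu)/n$.

On the same event, the mean value theorem for $\psi$ and the Lipschitz bound for $m_\psi$ give
$$\big|E\{Y\psi([X]-\hat S)\mid Z\}-m_\psi(\hat S)\big|\le C|\hat\beta-\beta||Z|.$$
Finally, $E\{Am_\psi(\hat S)\}=\int\nu m_\psi$. By Cauchy–Schwarz, the squared conditional bias is at most $C(\hat\beta-\beta)^2W(\nu)$. Averaging over $\hat\beta$ completes the proof. ∎

**Step 1: the first two terms of (1).** The estimator $0$ has error at most $L$. For $\psi=\psi_1=1$, we have
$$m_\psi(s)=Eh(V)+\sum_l\theta_ls^l.$$
Choose a bounded $\chi$ supported in $[-1,1]$ with $\int y^l\chi(y)\,dy=\mathbf 1\{l=k\}$ for $0\le l\le K$. Take $\nu(s)=b^{-k-1}\chi(s/b)$. Then $\int\nu m_\psi=\theta_k$ and $W(\nu)\le Cb^{-2k}$, so
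$$\mathcal R_k\le C\min\{1,1/(\sqrt n\,b^k)\}.\tag{9}$$

**Step 2: reduction to a contrast.** Call $\nu$ a *contrast* if it is supported in $|s|\le2(b+\Delta)$ and
$$\int\nu=0,\qquad\int s\nu(s)\,ds=1,\qquad\int|s\nu(s)|\,ds\le C_0.$$
Here $C_0$ is a constant, depending only on $q$, that covers the three choices in Step 3.

By (8), $\int\nu m_{\psi_k}=\int\nu T_h+(M\theta)_k$, where the matrix $M$ depends only on $\nu$ and $\Delta$. The contributions to $M_{kl}$ are as follows.

- The term $i=0$ equals $\int\nu\{T_{H_l}-T_{H_l}(0)\}=O(\Delta)$.
- The term $i=1$ equals $E\{H_l'(V)\psi_k(V)\}+O(\Delta)=\mathbf 1\{k=l\}+O(\Delta)$.
- The terms $i\ge2$ are $O(b+\Delta)$.

Hence there is $c_0\in(0,1/2]$ such that $\|M^{-1}\|\le2$ whenever $b+\Delta\le c_0$. Applying $M^{-1}$ to the estimators of Lemma 3 gives
$$\mathcal R_k\le C\Big\{\sqrt{W(\nu)/n}+\sup_{h,\psi}\Big|\int\nu T_h\Big|\Big\}.\tag{10}$$

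**Step 3: three contrasts.** Assume $b+\Delta\le c_0$.

*(a) Scores a whole number of grid units apart.* Put $d=\Delta\lceil b/\Delta\rceil$ and $\ell=b^2/d$, so that $\ell\le b\le d\le b+\Delta$. Take
$$\nu=\frac{\mathbf 1_{[d/2,\,d/2+\ell]}-\mathbf 1_{[-d/2,\,-d/2+\ell]}}{d\ell}.$$
This is a contrast, and $\int\nu T_h=0$ by periodicity. Also,
$$W(\nu)\le\frac2{d^2\ell\,\phi_b(d/2+\ell)}\le\frac{C}{bd}\exp\Big(\frac{d^2}{8b^2}\Big)\le\frac C{\tau^2}.$$
The last inequality uses $d=\Delta$ when $\Delta\ge b$, and $d<2b$ otherwise. Thus (10) gives the third term of (1).

*(b) A local slope.* Take $\nu(s)=\tfrac32b^{-3}s\,\mathbf 1\{|s|\le b\}$. Then $W(\nu)\le Cb^{-2}$ and $|\int\nu T_h|\le\|T_h'\|_\infty\le C\Delta^q$. If $12\lambda>r^2$, then $D\asymp\Delta^q$, and (10) gives the fourth term of (1).

*(c) Extrapolation to scores one grid unit apart.* Suppose $12\lambda\le r^2$, so that $D=B\lambda^{q+1}$. Put $t=3\lambda$ and $w=t\Delta/r^2\le\Delta/4$. Choose a bounded $\chi$ supported in $[1,2]$ with $\int y^i\chi(y)\,dy=\mathbf 1\{i=0\}$ for $0\le i\le q+1$. Set
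$$\nu(s)=\frac1{\Delta w}\left\{\chi\Big(\frac{\Delta/2-s}w\Big)-\chi\Big(\frac{\Delta/2+s}w\Big)\right\}.$$
For any continuous $G$,
$$\int\nu G=\frac1\Delta\int\chi(y)\{G(\Delta/2-wy)-G(-\Delta/2+wy)\}\,dy.$$
Taking $G=1$ and $G(s)=s$, and noting that $\int|s\nu|\le\int|\chi|$, shows that $\nu$ is a contrast.

For $G=T_h$, use periodicity and expand to order $q$ at $\Delta/2$. Lemma 2 gives
$$\Big|\int\nu T_h\Big|\le Cw^{q+1}/\Delta\le CD.$$
The support of $\nu$ lies in $|s|\le\Delta/2-w$, and
$$\frac{(\Delta/2-w)^2}{2b^2}=\frac{r^2}8-\frac t2+\frac{t^2}{2r^2}\le\frac{r^2}8-\frac{3t}8.$$
Since $r,t\ge1$, it follows that
$$W(\nu)\le\frac{C}{\Delta^2w\,\phi_b(\Delta/2-w)}\le\frac{C\exp(-\lambda)}{\tau^2}\le CnB^2\le CnD^2.$$
Thus (10) again gives the fourth term of (1).

**Step 4: the case $b+\Delta>c_0$.** By (9), it suffices to show that the last two terms of (1) are at least $c\min\{1,1/(\sqrt n\,b^k)\}$. If $b\ge c_0/2$, this is immediate.

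Otherwise $\Delta\ge c_0/2$, and
$$\tau^2\exp(r^2/16)\le2\exp(-r^2/16)\le Cb^{2k}.$$
This handles the third term. If $\lambda\ge r^2/16$, then $D\ge c$. If $\lambda<r^2/16$, then
$$D^2\ge B^2\ge\frac{\exp(-\lambda)}{n\tau^2}\ge\frac c{nb^{2k}}.$$
This completes the proof of Theorem 1. ∎

### S4 Proof of Theorem 2

(i) The lower bound is (6). For the upper bound, round the observed exposure with $\Delta=b$ and apply Theorem 1, in which now $\tau\asymp b$.

(ii) Apply the second part of Step 4 above with $\Delta_0$ in place of $c_0/2$.

(iii) Here $\tau^2=n^{-2\zeta-\gamma+o(1)}$. For large $n$ we have $B\le D\le\Delta^q$, so $D=n^{-q\zeta+o(1)}$. Substitute into (1).

(iv) Put $N=nb^2$. Then
$$n\tau^2=N(1+r)\exp(-r^2/8),\qquad\lambda=\log\Big(3+\frac{r^4\exp(r^2/8)}{N(1+r)}\Big).$$
Consider any subsequence on which $r^2/(8\log N)\to\gamma\in[0,\infty]$.

If $\gamma<1$, then $n\tau^2\to\infty$, so $\mathcal R_k\to0$. If $\gamma\ge1$, then $r\to\infty$ and $\lambda/r^2\to(1-1/\gamma)/8$. For $\gamma=1$, this gives $D\to0$ and hence $\mathcal R_k\to0$. For $\gamma>1$, $D$ stays bounded away from zero and $n\tau^2\to0$. Since $nb^{2k}=O(1)$, every term of (1) then stays bounded away from zero. ∎

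### S5 Proof of Theorem 3

**The null model.** Because $uR<\Delta$, we can choose $\epsilon$ in Lemma 1 so that $J(u-1)<1$. Put $\sigma(v)=\omega(-v)$, so that $-1\le\sigma'\le J$. Define
$$F_y^*(v)=F_y\big(v+\sigma(v)\mid\sigma(v)\big).$$
Let $\eta=-\partial_sF_y/\partial_xF_y\in(0,u]$, evaluated at the same arguments. Then
$$(F_y^*)'=\partial_xF_y\cdot\{1+\sigma'(1-\eta)\}.$$
The expression in braces is affine in $\sigma'$. It equals $\eta>0$ at $\sigma'=-1$, and is at least $1-J(u-1)>0$ at $\sigma'=J$. Thus $(F_y^*)'$ is positive and continuous. Monotonicity of $F_y$ also gives
$$F_y(v-\Delta/2\mid\Delta/2)\le F_y^*(v)\le F_y(v+\Delta/2\mid-\Delta/2).$$
Hence $F_y^*$ is a distribution function.

For any outcome distribution $\mu$, define $Q_\mu$ by drawing $Y\sim\mu$, then $V\sim F_Y^*$, and drawing $S$ independently of both. Then $Q_\mu\in\mathcal H_0$. By (4),
$$Q_\mu(X<j\Delta\mid S=s,Y=y)=F_y^*(j\Delta-s)=P_{\omega(s)}(s+V<j\Delta\mid Y=y).\tag{11}$$

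**Proof of (i).** Here $\omega(S)=S$. By (11), the conditional law of $[X]$ given $(S,Y)$ is the same under $P$ and every $Q_\mu$.

Given a valid test $\varphi$, let $\varphi^*$ be its average over the recorded exposures under this common conditional law. Then $\varphi^*$ depends only on $(S_i,Y_i)_{i\le n}$, and $E_P\varphi^*=E_P\varphi$. Under any null model with outcome distribution $\mu$,
$$E\varphi^*=E_{Q_\mu}\varphi\le\alpha.$$

**Proof of (ii).** Let $\mu$ be the outcome distribution under $P$. By the chain rule, the divergence between the observed laws under $P$ and $Q_\mu$ is $I(S;Y)$ plus the mean divergence between the two conditional laws of $[X]$ given $(S,Y)$.

By (11), these conditional laws are the images of $P_s(V\in\cdot\mid Y=y)$ and $P_{\omega(s)}(V\in\cdot\mid Y=y)$ under the same map $v\mapsto[s+v]$. Data processing and the chain rule bound their divergence, averaged over $y$, by $\mathrm{KL}(P_s\|P_{\omega(s)})$. This vanishes for $|s|\le R/2$, and $|\omega(s)|\le|s|$ everywhere.

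The divergence for $n$ observations is therefore at most the right side of (2). Applying data processing to the test decision bounds it below by $\mathrm{kl}(\Pi,E_{Q_\mu}\varphi)\ge\mathrm{kl}(\Pi,\alpha)$. ∎

### S6 Proof of Theorem 4

**Condition Q.** Given $Y=y$ and $S=s$, the density of $X$ is proportional to $\exp G(x,s)$, where
$$G(x,s)=-\tfrac12(x-s)^2+l_y\{f(x)+h(x-s)\},\qquad l_y(a)=ya-\log(1+\exp a).$$
We have $|l_y'|\le1$ and $-1/4\le l_y''\le0$. Therefore
$$G_{xs}=1-l_y''h'(f'+h')-l_y'h''\in[1-\kappa_1,\,1+\kappa_1],$$
$$-G_{xx}=1-l_y''(f'+h')^2-l_y'(f''+h'')\ge1-\kappa_2.$$
The first derivatives of $G$ grow at most linearly, and $\exp G\le\exp\{-(x-s)^2/2\}$. Differentiation under the integral is thus justified. With covariances taken under this conditional law,
$$\partial_sF_y=\operatorname{Cov}(\mathbf 1\{X\le x\},G_s),\qquad\partial_xF_y=\operatorname{Cov}(\mathbf 1\{X\le x\},G_x).$$
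The function $G_s$ is strictly increasing in $x$, so $\partial_sF_y<0$. The function $G_s+uG_x$ is nonincreasing in $x$, so $\partial_sF_y+u\partial_xF_y\ge0$. This proves Condition Q.

Since $Z$ is bounded and $b_n\to0$, Theorem 3(i) applies for all large $n$. Dominated convergence also shows that $p\in C^2$.

**Proof of (i).** It suffices to consider tests based on $(S_i,Y_i)$. Their likelihood ratio, relative to independence with prevalence $p_0$, is $\prod_i(1+U_i)$, where
$$U_i=\frac{\{p(S_i)-p_0\}(Y_i-p_0)}{p_0(1-p_0)}.$$
Under independence, the $U_i$ are centered and uniformly $O(b_n)$, and
$$nEU_i^2\to m^2:=\frac{b_*^2\,p'(0)^2}{p_0(1-p_0)}.$$
The log likelihood ratio is therefore $\sum_iU_i-m^2/2+o_p(1)$, with limit $N(-m^2/2,m^2)$. The Neyman–Pearson lemma and Le Cam's third lemma [12, Chapters 6 and 15] give the stated bound.

Under the alternative, $\sum_iZ_i(Y_i-\bar Y)/\sqrt{n\bar Y(1-\bar Y)}$ converges to a normal law with variance one and mean $b_*p'(0)/\sqrt{p_0(1-p_0)}$. The one-sided test in the direction of $p'(0)$ thus attains the bound.

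**Proof of (ii).** Let $\Lambda$ be the logistic function. With unrounded exposure, use
$$T=\sum_iZ_iY_i\operatorname{sign}(X_i-S_i).$$
Its variance is always at most $n$, and its null mean is zero. By Chebyshev's inequality, rejection when $|T|>\sqrt{n/\alpha}$ is valid. Under the alternative,
$$ET=nb_n\big[\,2\theta E\{|V|\Lambda'(h+\theta V^2)\}+o(1)\,\big].$$
The power therefore tends to one if $nb_n^2\to\infty$.

With rounded exposure, note that $p$ is even, so $p(s)-p_0=O(s^2)$. In general,
$$I(S;Y)\le E\,\mathrm{kl}(p(S),p_0)\le\frac{E\{p(S)-p_0\}^2}{p_0(1-p_0)}.\tag{12}$$
The right side is $O(b_n^4)$. Thus (2) bounds the limiting power by $\alpha$ when $nb_n^4\to0$.

Finally, Gaussian integration by parts gives $p''(0)=2\theta E\{V^2\Lambda'(h+\theta V^2)\}>0$. The statistic $\sum_i(Z_i^2-1)Y_i$ has null mean zero and variance at most $n\operatorname{Var}(Z^2)$. Its mean under the alternative is
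$$nb_n^2\{p''(0)\operatorname{Var}(Z^2)/2+o(1)\}.$$
The same Chebyshev argument proves the last claim. ∎

### S7 Calculations for Section 3

Here $\kappa_1=0$ and $\kappa_2=0.2$, so $u=1.25$. We apply (2) and let $R\uparrow0.8$.

The divergence between Bernoulli laws with logits $a$ and $a'$ is at most $(a-a')^2/8$. Hence, for $|s'|\le|s|$,
$$\mathrm{KL}(P_s\|P_{s'})\le\frac{0.01}8\{4(s-s')^2+(s^2-s'^2)^2\}\le\frac{0.01}8(16s^2+s^4).$$
For standard normal $Z$,
$$E(Z^2;|Z|>4)<1.135\times10^{-3},\qquad E(Z^4;|Z|>4)<2.06\times10^{-2}.$$
The limiting integral in (2) is therefore below $2.3\times10^{-7}$.

Both $\Lambda(a)$ and $\exp(a)-\Lambda(a)$ are increasing, and $(V+s)^2$ is stochastically larger than $V^2$. Thus
$$0\le p(s)-p_0\le\frac{\exp(-3)}{\sqrt{0.8}}\{\exp(s^2/8)-1\}\le0.0557\,\frac{s^2}8\exp(s^2/8).$$
Also $0.0474\le p_0\le0.0557$, so $p_0(1-p_0)>0.045$. By (12),
$$I(S;Y)\le\frac{0.0557^2}{0.045}\cdot\frac{3\times10^{-4}}{64}\,(0.995)^{-5/2}<3.3\times10^{-7}.$$
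It follows that $\mathrm{kl}(\Pi,\alpha)\le400{,}000\times5.6\times10^{-7}=0.224$. The table follows from $\mathrm{kl}(0.26,0.05)>0.24$ and $\mathrm{kl}(0.07,0.05/99)>0.27$.

## References

1. W. K. Newey, J. L. Powell and F. Vella. Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67, 1999.
2. Z. Guo and D. S. Small. Control function instrumental variable estimation of nonlinear causal effect models. *Journal of Machine Learning Research* 17, 2016.
3. X. Wang, T. Huang and J. Jia. Causal estimation and inference in nonlinear Mendelian randomization studies. arXiv:2402.01121, 2024.
4. S. Han. Nonparametric estimation of triangular simultaneous equations models under weak identification. *Quantitative Economics* 11, 161–202, 2020.
5. S. Han, S. Lane and S. Sokullu. Weak identification in nonparametric instrumental variables models. arXiv:2612.39251, 2026.
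6. J. Marshall. Coarsening bias: how coarse treatment measurement upwardly biases instrumental variable estimates. *Political Analysis* 24, 2016.
7. M. J. Tudball et al. Mendelian randomisation with coarsened exposures. *Genetic Epidemiology* 45, 2021.
8. E. E. Gabriel, M. C. Sachs and A. Sjölander. The impact of coarsening an exposure on partial identifiability in instrumental variable settings. arXiv:2401.17735, 2024.
9. H. Tian, A. M. Mason, C. Liu and S. Burgess. Relaxing parametric assumptions for non-linear Mendelian randomization using a doubly-ranked stratification method. *PLOS Genetics* 19, 2023.
10. A. Chesher. Nonparametric identification under discrete variation. *Econometrica* 73, 2005.
11. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
12. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
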